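# Safe Semi-Supervised Learning by Exponential Tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertazzi showed that, for generative classifiers built from minimal exponential families, the maximum contrastive pessimistic likelihood estimate forms a saddle point with the adversarial labels and never has a lower log-likelihood on the full data-set than the supervised estimate. This holds when the underlying maximum likelihood problems have solutions. The improvement is almost surely strict if the classes use one family with an injective sufficient statistic, the unlabeled features are continuous, and the supervised natural parameters are interior points.

We give a short proof of these results that invokes no minimax theorem and never computes the semi-supervised estimate. The key step is to tilt the supervised joint density by a factor that does not depend on the class. The unknown labels then drop out, and strict improvement follows from one derivative. The interiority condition is used tacitly in the original proof, and we show that it cannot be dropped.

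**Keywords:** semi-supervised learning, contrast, pessimism, exponential family, exponential tilting, saddle point.

## 1. Outline of the Paper

Unlabeled observations can make a classifier worse. Loog [10] introduced maximum contrastive pessimistic likelihood (MCPL) estimation as a safeguard. It maximizes the gain in log-likelihood over the supervised estimate under the least favorable labeling. The main result of Bertazzi's thesis [2] extends Loog's guarantees for linear discriminant analysis (LDA) to exponential families. It has two parts: a saddle point and non-degradation theorem [2, Theorem 4.5], and almost sure strict improvement [2, Theorem 4.10 and Corollary 4.11].

The proofs of strict improvement known to us first solve a game against the labels and then inspect its solution. This suggests the following question:

> *Can we write down a model that beats the supervised one for all labelings at once, without solving the game?*

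Under the hypotheses of the strict improvement result, we can. Section 2 fixes the setting and reviews the earlier arguments. Section 3 contains the whole proof: Theorem 3.1 gives the first part, and Theorem 3.2 with Corollary 3.3 gives the second. Section 4 applies the same proof to Gaussian discriminant analysis and other models, and Section 5 compares it with its predecessors.

## 2. Preliminaries on Contrastive Pessimistic Estimation

### 2.1. Exponential Families

Class $k\in\{1,\dots,K\}$ is modeled by a minimal exponential family

$$p_k(x|\eta_k)=c_k(x)\exp\big(\langle t_k(x),\eta_k\rangle-F_k(\eta_k)\big),\qquad F_k(\eta_k)=\log\int c_k\,e^{\langle t_k,\eta_k\rangle}\,d\nu ,$$

with natural parameter space $\Omega_k=\{\eta_k\in\mathbb R^{d_k}:F_k(\eta_k)<\infty\}$. We use three textbook facts [3, Theorems 1.13 and 2.2]:

- $\Omega_k$ is convex and $F_k$ is strictly convex on it (Hölder's inequality and minimality);
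- $F_k$ is lower semicontinuous on $\mathbb R^{d_k}$ (Fatou's lemma);
- $F_k$ is differentiable in the interior of $\Omega_k$ (dominated convergence).

### 2.2. Definition of the MCPL Estimate

We observe labeled pairs $\mathscr D_l=\{(x_i,y_i)\}_{i=1}^N$, of which $N_k\ge1$ belong to class $k$, and $M\ge1$ unlabeled features $u_1,\dots,u_M$. Let $\Delta_K$ be the probability simplex in $\mathbb R^K$. The joint model is $p(x,k|\Psi)=\pi_k\,p_k(x|\eta_k)$, where $\Psi=(\pi,\eta_1,\dots,\eta_K)$ ranges over

$$\Theta=\{\pi\in\Delta_K:\text{all }\pi_k>0\}\times\Omega_1\times\dots\times\Omega_K .$$

Excluding zero priors loses nothing, since they give $\mathscr D_l$ zero likelihood.

We write $L(\Psi|\mathscr D)$ for the log-likelihood of a labeled data-set $\mathscr D$. The supervised estimate $\widehat\Psi_{sup}=(\widehat\pi,\widehat\eta_1,\dots,\widehat\eta_K)$ maximizes $L(\cdot|\mathscr D_l)$. It is assumed throughout to exist and to have finite log-likelihood. After canceling $c_k$, the log-ratio of $p(x,k|\Psi)$ to $p(x,k|\widehat\Psi_{sup})$ is

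$$r_\Psi(x,k)=\log\frac{\pi_k}{\widehat\pi_k}+\langle t_k(x),\eta_k-\widehat\eta_k\rangle-F_k(\eta_k)+F_k(\widehat\eta_k). \tag{2.1}$$

For soft labels $Q=(q_{kj})\in\Delta_K^M$, the *contrastive log-likelihood* and its pessimistic version are

$$CL(\Psi,Q)=\sum_{i=1}^N r_\Psi(x_i,y_i)+\sum_{j=1}^M\sum_{k=1}^K q_{kj}\,r_\Psi(u_j,k),\qquad CPL(\Psi)=\min_{Q\in\Delta_K^M}CL(\Psi,Q).$$

Both vanish at $\Psi=\widehat\Psi_{sup}$.

**Definition 2.1.** *An MCPL estimate $\widehat\Psi_{semi}$ is a maximizer of $CPL$ on $\Theta$. An adversarial labeling $\widehat Q$ is a minimizer on $\Delta_K^M$ of*

$$V(Q)=\sup_{\Psi\in\Theta}CL(\Psi,Q).$$

The next requirement is Assumption 4.4 of [2].

**Assumption 2.2.** *The supremum defining $V(Q)$ is attained for every $Q\in\Delta_K^M$.*

A *completion* $\mathscr D_{full}$ consists of $\mathscr D_l$ together with the $u_j$ under arbitrary hard labels, for instance the true ones. If $Q^*$ encodes these labels, then

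$$L(\Psi|\mathscr D_{full})=L(\widehat\Psi_{sup}|\mathscr D_{full})+CL(\Psi,Q^*)\ \ge\ L(\widehat\Psi_{sup}|\mathscr D_{full})+CPL(\Psi). \tag{2.2}$$

Finally, we set $CL(\Psi,Q)=-\infty$ for $\Psi$ in the surrounding Euclidean space but outside $\Theta$. On the closed set where $\pi\in\Delta_K$, the function $CL(\cdot,Q)$ is an affine function plus

$$\sum_{k=1}^K\Big(N_k+\sum_{j=1}^M q_{kj}\Big)\big(\log\pi_k-F_k(\eta_k)\big).$$

The weights are positive. Hence $CL(\cdot,Q)$ is upper semicontinuous and concave on the whole space, and strictly concave on $\Theta$.

### 2.3. Preexisting Proofs and Related Ideas

Loog [10, Lemma 1] noted that any maximizer of $CPL$ is never worse than the supervised estimate, by (2.2) and $CPL(\widehat\Psi_{sup})=0$. We keep this observation. The real work lies in existence, the saddle point and strict improvement.

For LDA, Loog applies Sion's minimax theorem [12] to obtain a saddle point. He then solves the weighted likelihood problem for fixed $Q$ and observes that the overall mean of the fitted model does not depend on $Q$. Almost surely this mean differs from the supervised one. The two estimates therefore differ, and uniqueness turns the difference into a strict gain. Bertazzi [2] follows this route for exponential families, combining Sion's theorem with the saddle point criterion of [11, Lemma 36.2]. Kouw and Loog [8] take the same route in domain adaptation. The positive results of Krijthe and Loog [9] for margin based losses also rest on Sion's theorem.

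Our ingredients have precedents as well. The comparison of labeled and unlabeled sample means comes from [2, 10]. Exponential tilting goes back to Esscher [4], and transformations of a generative model that preserve its posteriors are well known [5]. Closest in spirit is Chapter 6 of [2], on Gaussian vectors with a missing block. There, Anderson's factorization [1] is used to keep the conditional law of the hidden coordinates fixed, which neutralizes the adversary. Our contribution is to obtain this effect for class labels by a tilt.

For the saddle point we perturb the optimal labeling along a segment. This is a classical device for strictly concave games (see Karlin [6]). We use it in a local form that needs neither a compact parameter space nor continuity of the best response.

## 3. Guarantees for the MCPL Estimate

### 3.1. Saddle Point and Robustness

Here the families may differ between classes, and maximizers may lie on the boundary of the parameter space.

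**Theorem 3.1.** *Let Assumption 2.2 hold. Then the MCPL estimate exists and is unique, and an adversarial labeling exists. For every adversarial labeling $\widehat Q$,*

$$CL(\Psi,\widehat Q)\le CL(\widehat\Psi_{semi},\widehat Q)\le CL(\widehat\Psi_{semi},Q)\qquad\forall\,\Psi\in\Theta,\ Q\in\Delta_K^M. \tag{3.1}$$

*Moreover, $L(\widehat\Psi_{semi}|\mathscr D_{full})\ge L(\widehat\Psi_{sup}|\mathscr D_{full})$ for every completion.*

*Proof.* As a supremum of affine functions, $V$ is lower semicontinuous, so it attains its minimum $v$ on the compact set $\Delta_K^M$. Let $\widehat Q$ be any minimizer and put $f=CL(\cdot,\widehat Q)$. By Assumption 2.2 and strict concavity, $f$ has a unique maximizer $\widehat\Psi$, with $f(\widehat\Psi)=v$. We claim that $CL(\widehat\Psi,Q)\ge v$ for all $Q$.

Suppose instead that $g=CL(\cdot,Q)$ has $g(\widehat\Psi)<v$. By upper semicontinuity, $g<v$ on a closed ball $B$ centered at $\widehat\Psi$. On the compact sphere $\partial B$, the function $f$ is upper semicontinuous and smaller than $v$, so it is bounded there by a constant $w<v$. For $0<\lambda<1$ put

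$$Q_\lambda=(1-\lambda)\widehat Q+\lambda Q,\qquad f_\lambda=CL(\cdot,Q_\lambda)=(1-\lambda)f+\lambda g .$$

Then $f_\lambda<v$ on $B$, and $f_\lambda\le(1-\lambda)w+\lambda v$ on $\partial B$. As $\lambda\to0$, this last bound tends to $w$, whereas $f_\lambda(\widehat\Psi)\to v$. For small $\lambda$ we therefore have $f_\lambda<f_\lambda(\widehat\Psi)$ on $\partial B$.

By concavity, $f_\lambda\ge f_\lambda(\widehat\Psi)$ along the segment from $\widehat\Psi$ to the maximizer of $f_\lambda$. This segment cannot meet $\partial B$, so the maximizer lies in $B$. Thus $V(Q_\lambda)<v$, which contradicts the minimality of $v$ and proves the claim.

The claim gives $CPL(\widehat\Psi)=v$, while $CPL(\Psi)\le f(\Psi)<v$ for every other $\Psi$. Hence $\widehat\Psi$ is the unique MCPL estimate, and (3.1) holds. Since $v\ge f(\widehat\Psi_{sup})=0$, the last assertion follows from (2.2). □

### 3.2. Strict Performance Improvement

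Now let all classes use the same family. We drop the index from $c,t,F,\Omega$ and take the sample space to be the support $\{c>0\}$, so that all log-likelihoods on $\Theta$ are finite. Write

$$\bar t_l=\frac1N\sum_{i=1}^N t(x_i),\qquad \bar t_u=\frac1M\sum_{j=1}^M t(u_j).$$

The next proof uses neither Theorem 3.1 nor Assumption 2.2.

**Theorem 3.2.** *Let all classes use the same family, and let every $\widehat\eta_k$ be an interior point of $\Omega$. If $\bar t_u\ne\bar t_l$, then $CPL(\Psi)>0$ for some $\Psi\in\Theta$. In that case any MCPL estimate differs from $\widehat\Psi_{sup}$ and satisfies*

$$L(\widehat\Psi_{semi}|\mathscr D_{full})>L(\widehat\Psi_{sup}|\mathscr D_{full})\qquad\text{for every completion.} \tag{3.2}$$

*Proof.* For $h$ near $0$, multiply the supervised joint density by $e^{\langle t(x),h\rangle}$ and renormalize. The result is the model $\Psi_h\in\Theta$ with parameters

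$$\eta_k=\widehat\eta_k+h,\qquad \pi_k=\widehat\pi_k\,e^{F(\widehat\eta_k+h)-F(\widehat\eta_k)-A(h)},$$

where

$$A(h)=\log\sum_{k=1}^K\widehat\pi_k\,e^{F(\widehat\eta_k+h)-F(\widehat\eta_k)}$$

is differentiable near $0$ and $A(0)=0$. Substituting in (2.1) gives

$$r_{\Psi_h}(x,k)=\langle t(x),h\rangle-A(h), \tag{3.3}$$

which does not depend on $k$. So $Q$ drops out, and

$$CPL(\Psi_h)=N\big(\langle\bar t_l,h\rangle-A(h)\big)+M\big(\langle\bar t_u,h\rangle-A(h)\big). \tag{3.4}$$

The first term is $L(\Psi_h|\mathscr D_l)-L(\widehat\Psi_{sup}|\mathscr D_l)$. It is maximal at $h=0$, so $\nabla A(0)=\bar t_l$. At $h=0$, the function (3.4) therefore has value $0$ and gradient $M(\bar t_u-\bar t_l)\neq0$, so it is positive for some $h$.

It follows that $CPL(\widehat\Psi_{semi})>0=CPL(\widehat\Psi_{sup})$, and (2.2) gives (3.2). □

Continuous and discrete data can now be treated together.

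**Corollary 3.3.** *Let all classes use the same family, with $t$ injective. Fix $\mathscr D_l$ such that every $\widehat\eta_k$ is interior to $\Omega$. Let $u_1,\dots,u_M$ be independent and identically distributed, with Assumption 2.2 holding almost surely, and put $\rho=\sup_x\mathbb P(u_1=x)$. Then, with probability at least $1-\rho$, we have $\widehat\Psi_{semi}\ne\widehat\Psi_{sup}$ and (3.2). In particular:*

*i. if the features have a continuous distribution, both conclusions hold almost surely;*

*ii. if they have a discrete distribution other than a point mass, then for the true completion*

$$\mathbb E\,L(\widehat\Psi_{semi}|\mathscr D_{full})>\mathbb E\,L(\widehat\Psi_{sup}|\mathscr D_{full})$$

*whenever these expectations exist and are finite.*

*Proof.* Given $u_1,\dots,u_{M-1}$, injectivity leaves at most one value of $u_M$ for which $\bar t_u=\bar t_l$. Hence $\mathbb P(\bar t_u=\bar t_l)\le\rho$, and Theorems 3.1 and 3.2 give the first assertion. In case (i), $\rho=0$. In case (ii), $\rho<1$, so the gain is positive with positive probability. It is almost surely non-negative by Theorem 3.1. □

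Part (i) is Theorem 4.10 and Corollary 4.11 of [2], and part (ii) is Theorem 4.12.

### 3.3. On the Assumptions

The statements in [2] do not list interiority of $\widehat\eta_k$. Their proofs use it, because they obtain both the supervised and the semi-supervised estimates by setting a gradient to zero [2, Equations (4.2) and (4.16)]. We need it only for the supervised estimate, and it is automatic when $\Omega$ is open. Without it, almost sure strict improvement is false.

**Example 3.4.** On $[1,\infty)$ with Lebesgue measure, take $c(x)=x^{-3}$ and $t(x)=x$. Then $\Omega=(-\infty,0]$ and $p(\cdot|0)$ has mean $2$. Jensen's inequality gives $F(\eta)-F(0)\ge2\eta$, so

$$\log p(x|\eta)-\log p(x|0)\le\eta(x-2)<0\qquad\text{for }x>2,\ \eta<0 .$$

Let the labeled features lie in $[3,4]$, and draw the $u_j$ uniformly from this interval. Then $\eta_k=0$ is optimal in the supervised problem and for every $Q$. The optimal priors for $Q$ are $(N_k+\sum_jq_{kj})/(N+M)$, so Assumption 2.2 holds.

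For $q_{kj}=N_k/N$ these priors equal $\widehat\pi_k=N_k/N$, which gives $V(Q)=0$. Thus $CPL\le0$ everywhere, and by uniqueness $\widehat\Psi_{semi}=\widehat\Psi_{sup}$ for every sample.

Likewise, the proof of [2, Theorem 4.12] uses that the sufficient statistic takes several values, which excludes a point mass. This exclusion is also needed. With Poisson classes and all features equal to $1$, the same choice of $Q$ gives $V(Q)=0$.

## 4. Gaussian Discriminant Analysis and Other Models

The Gaussian family has an open natural parameter space and an injective sufficient statistic, so Section 3 applies directly to quadratic discriminant analysis. In LDA the classes share their precision matrix, which is a block of the natural parameter. This case has its own theorem in [2, Theorem 5.1], but here it needs no new computation.

**Observation 4.1.** Let the classes use one family, and require certain coordinates of $\eta_k$ to agree across classes. Define $\Theta$, $\widehat\Psi_{sup}$ and Assumption 2.2 under this constraint. Setting $CL=-\infty$ outside a linear subspace preserves concavity and upper semicontinuity, so Theorem 3.1 holds. The tilt adds the same vector to every $\widehat\eta_k$, so it respects the constraint. Hence Theorem 3.2 and Corollary 3.3 hold under their stated hypotheses, with the same proofs.

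For classes modeled by different families, [2] gives only conditional criteria for strict improvement. The tilt gives an almost sure guarantee for some of these models.

**Observation 4.2.** Suppose that all $c_k$ are positive on the sample space, that each $\widehat\eta_k$ is interior to $\Omega_k$, and that the statistics have a common block, $t_k=(s,t_k')$. In the definition of $\Psi_h$, shift $\widehat\eta_k$ by $(h,0)$ and use $F_k$ in place of $F$. Then (3.3) holds with $s$ in place of $t$. So do Theorem 3.2 and, if $s$ is injective, Corollary 3.3.

## 5. Conclusions

### 5.1. A Comparison with the Earlier Proofs

In [2, 8, 10], strict improvement comes at the end of a chain: a minimax theorem, a saddle point, formulas for the weighted estimates, an identity for their overall mean, and uniqueness. The proof of Theorem 3.2 uses none of these steps. It consists of the substitution (3.3) and a derivative at $h=0$. It also gives more, since for each small $h$ the expression (3.4) is an explicit lower bound on the gain of the MCPL estimate.

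The saddle point requires only concavity and the attainment of extrema by semicontinuous functions on compact sets. This replaces Sion's theorem, which rests on the Knaster–Kuratowski–Mazurkiewicz theorem or on a separate argument such as Komiya's [7]. The proof also shows that the supremum of $CPL$ is attained. In [2] this is inferred without further argument from attainment for each fixed $Q$.

### 5.2. On the Meaning of the Guarantee

By (3.3), the tilted model has exactly the same posterior probabilities as the supervised one. Under the hypotheses of Theorem 3.2, a strict gain for every labeling can therefore be achieved without changing a single prediction, just by fitting the marginal distribution of the features better. The MCPL estimate may well change the decision rule, but a strict gain in likelihood does not by itself imply a lower classification error.
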